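\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Row}{\texttt{Row}}
\newcommand{\Open}{\texttt{Open}}
\newcommand{\Heavy}{\texttt{Heavy}}

\begin{document}
\title{Constrained Submodular Maximization:\\ A Polynomial Gap from Offline to Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that online maximization of monotone submodular functions can be polynomially harder to approximate than offline maximization. For every $\epsilon>0$ we construct down-closed constraints on $d$ elements, given by a membership oracle, with two properties. First, a polynomial-time algorithm, \texttt{Unlock-Greedy}, attains the ratio $1-1/e-o(1)$ for \emph{every} monotone submodular function. Second, no online algorithm attains a ratio above $d^{-1/5+\epsilon}$, even with full-information feedback, unlimited computation and $2^{d^{\Omega(1)}}$ oracle queries. The result uses no complexity or cryptographic assumption. Its main tool is a polynomial-size family of sets that every monotone submodular function values, per element, almost as highly as a somewhat larger random set. We also show that an offline ratio $\alpha$ always yields the online ratio $\frac12\sqrt{\alpha/d}$.
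\end{abstract}

\section{Introduction}
Diminishing returns appear throughout machine learning, for instance in influence maximization \citep{kkt}, sensor placement \citep{ksg} and document summarization \citep{lb}. They are modeled by set functions $f:2^\Omega\to\mathbb{R}_{\ge0}$ that are \emph{submodular}, which means that $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\Omega$. We write $d=|\Omega|$.

We compare two problems over the same constraint $\cI\subseteq2^\Omega$.
\begin{itemize}
\item \emph{Offline}: given one monotone submodular function $f$, find $Y\in\cI$ with $f(Y)\ge\alpha\max_{X\in\cI}f(X)$.
\item \emph{Online}: in each round $t=1,\dots,T$, a player commits to $Y_t\in\cI$, earns $f_t(Y_t)$, and then observes the monotone submodular function $f_t$. An adversary fixes the functions in advance.
\end{itemize}
The player is judged by the $\alpha$-regret
\[
\mathcal{R}_{\alpha,T}=\alpha\max_{X\in\cI}\sum_{t=1}^Tf_t(X)-\sum_{t=1}^Tf_t(Y_t).
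\]

For the classical constraints, the offline ratio is also attainable online. Streeter and Golovin \citep{sg} obtained sublinear $(1-1/e)$-regret under a cardinality constraint, and Golovin et al.\ \citep{gks} did so for matroids. Zhang et al.\ \citep{zchk} kept this ratio while reducing the feedback to one gradient or one function value per round. Their matroid algorithm plays some infeasible sets, which Wan and Zhang \citep{wz} recently showed to be unnecessary. Each of these results adapts one particular offline method.

For linear objectives no adaptation is needed. Kakade et al.\ \citep{kkl} convert any offline $\alpha$-approximation, under any constraint, into an efficient player with sublinear $\alpha$-regret. Roughgarden and Wang \citep{rw} and Niazadeh et al.\ \citep{ngwsb} ask how far such conversions extend beyond linear objectives. Hazan and Koren \citep{hk} rule them out for a specially designed class of rewards. Their example does not settle the submodular case, where the premise is much stronger. Here the offline algorithm works for all monotone submodular functions, sees them only through polynomially many values, and can be run by the player on any function that she invents.

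We show that even this premise does not give the player a ratio of $d^{-o(1)}$.

\begin{maintheorem}
For every $\epsilon>0$ there are $\delta>0$ and a randomized polynomial-time offline algorithm with the following property. For infinitely many $d$ there is a distribution over down-closed constraints $\cI$ on $d$ elements, given by membership oracles, and sequences of monotone submodular functions $f_t:2^\Omega\to[0,1]$, such that:
\begin{enumerate}
\item For every $\cI$ in the support and every monotone submodular $f$, the offline algorithm returns a $(1-1/e-o(1))$-approximation with probability $1-o(1)$.
\item Some $X^*\in\cI$ has $f_t(X^*)=1$ for all $t$. Yet for every $T\le2^{d^\delta}$, every player making at most $2^{d^\delta}$ membership queries per round has expected total reward at most $d^{-1/5+\epsilon}\,T$.
\end{enumerate}
\end{maintheorem}

The two parts are Theorems~\ref{thm:offline} and~\ref{thm:online}. The player can simulate the offline algorithm, so the bound applies to every efficient black-box reduction. It also applies to all weaker feedback models, including bandit and responsive bandit feedback. Theorem~\ref{thm:reduction} shows that the loss is never worse than $O(\sqrt d)$ when the offline ratio is constant. Table~\ref{tab:compare} compares these results with earlier ones, and Appendix~\ref{app:related} discusses more literature.

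\begin{table}[tbh]
\caption{Offline ratios and the corresponding efficient online ratios.}\label{tab:compare}
\centering\small
\begin{tabular}{lllll}
\toprule
Objective & Constraint & Offline & Online & Source\\ \midrule
Linear & any & $\alpha$ & $\alpha$ & \citep{kkl}\\
Submodular & none & $1/2$ & $1/2$ & \citep{rw}\\
Monotone submodular & matroid & $1-1/e$ & $1-1/e$ & \citep{gks,zchk,wz}\\ \midrule
Monotone submodular & some down-closed & $1-1/e-o(1)$ & $\le d^{-1/5+\epsilon}$ & \textbf{this work}\\
Monotone submodular & any down-closed & $\alpha$ & $\ge\frac12\sqrt{\alpha/d}$ & \textbf{this work}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\paragraph{Monotonicity and Marginal Values}
A function $g$ is \emph{monotone} if $A\subseteq B$ implies $g(A)\le g(B)$. All our submodular functions satisfy $g(\varnothing)=0$. We write $g(A|R)=g(A\cup R)-g(R)$ and identify a tuple with the set of its entries. If $g$ is monotone submodular, then $g(A|R)$ is non-increasing in $R$, and
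\begin{equation}\label{eq:cover}
g(X)\le g(R)+\sum_ig(A_i|R)\qquad\text{whenever }X\subseteq\bigcup_iA_i.
\end{equation}
Moreover, $S\mapsto g(C(S))$ is monotone submodular for every map $C$ into the ground set.

\paragraph{Oracles}
A family $\cI$ is \emph{down-closed} if it contains all subsets of its members. Both the offline algorithm and the player access $\cI$ by asking whether a set belongs to it. The offline algorithm accesses $f$ by value queries. The player receives a complete description of $f_t$ after round $t$. An infeasible play earns zero.

\paragraph{Parameters}
Fix an integer $r\ge8$ and let $c=2^{6r+6}$. Let $\rho=2^a$, where the integer $a$ is sufficiently large in terms of $r$. Set
\begin{gather*}
\eta=1/\rho,\qquad m=\rho^r,\qquad k=\rho^2m,\qquad K=mk,\qquad n=\rho^{5r+5},\\
h=8\rho^2,\qquad s=\rho h,\qquad L=\rho^4,\qquad b=L(s+2h),\qquad B=2^{\rho/8},\qquad M=B^2.
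\end{gather*}
Note that $2mK^2\le n$. For large $r$, one may think of $\rho$ as a tiny power of $n$, with $m$ and $k$ close to $n^{1/5}$ and $K$ close to $n^{2/5}$. Degrees of polynomials may depend on $r$.

\section{A Small Family That Imitates Random Sets}
Balcan and Harvey \citep{bh} showed that a submodular function can be small on superpolynomially many randomly chosen sets while remaining large on typical sets. This is how our adversary will defeat the feasible sets known to the player. The same phenomenon threatens the offline algorithm, since its input may be small on all but one of those sets. It therefore needs a fallback family that is about as good as a random set for every function.

The obvious fallback is the family of all sets of a given size, but the player can use that family too. We need a fallback small enough to be hidden. Random families of polynomial size fail, by the result just quoted. The designs of Nisan and Wigderson \citep{nw} turn out to succeed.

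\begin{lemma}[Proof in Appendix~\ref{app:patterns}]\label{lem:patterns}
Let $D\in\{K,n\}$. One can construct in time $\mathrm{poly}(n)$ a list $\cP_D$ of at most $n^c$ subsets of $[D]$, called \emph{patterns}, with the following properties. Every pattern has size at most $m$, and some pattern has size exactly $m$. For every monotone submodular $g$ on $[D]$ and every random tuple $R\in[D]^k$ whose entries are each uniformly distributed,
\[
\E[g(R)]\le\Big(\rho+\frac km\Big)\,\E_{P\sim\cP_D}[g(P)].
\]
\end{lemma}

The entries of $R$ need not be independent. Since $\rho+k/m=(1+\eta)k/m$, a random pattern is worth almost as much per element as $R$.

\section{Offline Submodular Maximization}
In this section we build the constraint and present the offline algorithm.

\subsection{The Staged Constraint}
Let $N=[n]$. An \emph{instance} consists of $M+1$ independent random \emph{stages}. Each stage $j\in[M]$ has the following parts.
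\begin{itemize}
\item A uniformly random \emph{key} $\kappa_j\in\{0,1\}^\rho$.
\item Independent uniformly random maps $C_{j,p}:[K]\to N$ for $p\in[2^\rho]$, called \emph{ordinary containers}.
\item For each $i\in[\rho]$, a \emph{table} with $2^n$ rows. All rows are independent given the key and the containers. If bit $i$ of $\kappa_j$ is $1$, a row is uniform in $N^k$. If the bit is $0$, a row is $(C_{j,p}(z_1),\dots,C_{j,p}(z_k))$ for a uniform $p$ and uniformly random distinct positions $z_1,\dots,z_k\in[K]$.
\end{itemize}
Stage $M+1$ consists of a single container, the \emph{root}, which is a uniformly random bijection $[n]\to N$. The key $\kappa_0$ is the all-zero string.

An \emph{atom} is a set $C(P)$, where $C$ is a container and $P$ is a pattern on its domain. Define
\[
\cI_N=\Big\{S\subseteq N:\ \big|S\setminus(A_1\cup\dots\cup A_q)\big|+2hq\le b\ \text{ for some atoms }A_1,\dots,A_q,\ 0\le q\le L\Big\}.
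\]
Thus a feasible set consists of parts of a few atoms and a few further elements. We call an atom $A$ \emph{heavy} for a set $Z\subseteq N$ if
\[
|A\cap Z|>(1+\eta)\frac{m|Z|}n+h.
\]

The constraint will also answer three kinds of \emph{requests}.
\begin{itemize}
\item $\Row(j,i,x)$ returns row $x$ of table $i$ of stage $j$.
\item $\Open(j,\kappa,p)$ returns $C_{j,p}$ if $\kappa=\kappa_{j-1}$, and fails otherwise. For $j=M+1$ the container returned is the root.
\item $\Heavy(Z)$ returns the containers that have an atom heavy for $Z$. If there are more than $n$, it returns the first $n$ in a fixed order.
\end{itemize}
A request, together with the index of one bit of its answer, can be encoded as a string $x\in\{0,1\}^{2n}$. Let $\chi(x)$ be that bit, with $\chi(x)=0$ for malformed strings. Let $U=[2n]\times\{0,1\}$. Let $\cI_U$ consist of all subsets of $U$ of size less than $2n$, together with the sets $\{(i,x_i):i\in[2n]\}$ for which $\chi(x)=1$. Our constraint is
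\[
\cI=\cI_N\cup\cI_U\qquad\text{on}\qquad\Omega=N\cup U,\qquad d=5n.
\]
It is down-closed, and any request can be answered with $\mathrm{poly}(n)$ membership queries.

Let $X^*$ be the image under the root of a fixed pattern of size $m$. Then $X^*\in\cI$. In set operations we identify a container with its image.

\begin{lemma}[Proof in Appendix~\ref{app:regular}]\label{lem:regular}
With probability $1-o(1)$ the instance is \emph{regular}, meaning that:
\begin{enumerate}
\item[(R1)] For every $Z\subseteq N$, at most $n$ containers have an atom heavy for $Z$.
\item[(R2)] The empirical distribution of each table is within total variation distance $2^{-n/4}$ of the distribution from which its rows were drawn.
\item[(R3)] Every collection $J$ of at most $2m$ ordinary containers satisfies $\sum_{C\in J}|C|-|\bigcup J|\le2\rho|J|$.
\item[(R4)] Every ordinary container $C$ satisfies $|C\cap X^*|\le2\rho$.
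\end{enumerate}
\end{lemma}

\subsection{A $(1-1/e-o(1))$-Approximation Algorithm}
Our algorithm is greedy. In each iteration it must find a good atom for the current marginal function $g$, although there are too many atoms to list.

Let $V$ be the expected value of $g$ on a uniform tuple in $N^k$. If an atom is much better per element than such a tuple, then it is heavy for a level set of the marginal values, and a $\Heavy$ request finds it. It remains to find an atom worth about $Vm/k$.

Here $g$ itself serves as a decoder. A table whose key bit is $1$ has average value about $V$. If the atoms of stage $j$ are poor, then Lemma~\ref{lem:patterns} forces every table whose bit is $0$ to have a smaller average. So \emph{either stage $j$ has good atoms, or $g$ reveals the key $\kappa_j$}. Binary search finds a stage that we can open but whose key we fail to decode, or else it opens the root. The root has good atoms by Lemma~\ref{lem:patterns}. Algorithm~\ref{alg:offline} gives the details.

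\begin{algorithm}[htb]
\caption{\texttt{Unlock-Greedy}}\label{alg:offline}
\begin{algorithmic}[1]
\Require value oracle for $f$, membership oracle for $\cI$
\State $Y\gets\varnothing$
\For{$L$ iterations}
\State Greedily add $s$ elements of $N$ to $Y$, and then let $g=f(\cdot|Y)$\label{ln:single}
\State Draw $n$ uniform tuples $R\in N^k$. For each $R$ and each $e\in N$, request $\Heavy(\{e'\in N:g(e'|R)\ge g(e|R)\})$. Let $\cL$ be the list of containers returned\label{ln:heavy}
\State $\hat V\gets$ the mean of $g$ on $n^6$ uniform tuples in $N^k$
\State $\mathit{lo}\gets0$, $\mathit{hi}\gets M+1$, $\kappa\gets\kappa_0$
\While{$\mathit{hi}>\mathit{lo}+1$}
\State $j\gets\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$
\State For $i\in[\rho]$, set $\kappa'_i=1$ if the mean of $g$ on $n^6$ random rows of table $i$ of stage $j$ is at least $(1-3\eta)\hat V$, and $\kappa'_i=0$ otherwise
\State If $\Open(j+1,\kappa',1)$ succeeds, set $\mathit{lo}\gets j$ and $\kappa\gets\kappa'$. Otherwise set $\mathit{hi}\gets j$
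\EndWhile
\State Add $\Open(\mathit{hi},\kappa,p)$ to $\cL$ for $n^6$ independent uniform indices $p$\label{ln:open}
\State Among the atoms of the containers in $\cL$, add to $Y$ one that maximizes $g$\label{ln:atom}
\EndFor
\State Starting from $\varnothing$, greedily choose a set $Y'$ of $2n-1$ elements of $U$
\State \Return the better of $Y$ and $Y'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:offline}]\label{thm:offline}
For every regular instance and every monotone submodular $f$, Algorithm~\ref{alg:offline} runs in time $\mathrm{poly}(d)$ and returns a member of $\cI$. With probability at least $1-e^{-\sqrt n}$, its value is at least $(1-1/e-O(\eta))\max_{X\in\cI}f(X)$.
\end{theorem}

The function $f$ may depend on the instance in any way.

\section{Online Submodular Maximization}
We now show that the same constraint defeats every player, and then give a general bound on the loss.

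\subsection{An Impossibility Result}
The adversary uses a form of the matroids of Balcan and Harvey \citep{bh}. For $S\subseteq N$ and a collection $J$ of ordinary containers, let
\[
H(S,J)=\Big|S\cup\bigcup J\Big|-\sum_{C\in J}\big(|C|-4\rho\big).
\]
For $\tau\in[M]$ and $S\subseteq\Omega$, define
\[
F_\tau(S)=\min\Big\{m,\ \min_JH(S\cap N,J)\Big\},
\]
where $J$ ranges over collections of at most $2m$ containers from stages $1,\dots,\tau$.

\begin{lemma}[Proof in Appendix~\ref{app:matroid}]\label{lem:matroid}
On a regular instance, $F_\tau$ is the rank function of a matroid. It satisfies $F_\tau(X^*)=m$, and $F_\tau(C)\le4\rho$ for every container $C$ of stages $1,\dots,\tau$.
\end{lemma}

In round $t$ the adversary chooses $f_t=F_{tB}/m$. The player can open about one new stage per query, so she never gets ahead of the stages that $f_t$ devalues.

The tables do not let her skip forward. She will not see two rows from the same container of a future stage, so all such rows look uniform. Nor can she extract an atom by running the offline algorithm on a function supported on a row. A row and an atom of the same container share at most $mk/K=1$ position on average. This is the second role of Lemma~\ref{lem:patterns}: the rows certify the value of the atoms without overlapping them.

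\begin{theorem}[Proof in Appendix~\ref{app:online}]\label{thm:online}
Draw an instance conditioned on being regular. Let $T\le B$ and $f_t=F_{tB}/m$. Then $f_t(X^*)=1$ for all $t$, and every player making fewer than $B$ membership queries per round satisfies
\[
\E\Big[\sum_{t=1}^Tf_t(Y_t)\,\mathbf 1\{Y_t\in\cI\}\Big]\le20\rho^{7-r}\,T.
\]
\end{theorem}

Since $d=5\rho^{5r+5}$, we have $20\rho^{7-r}\le d^{-1/5+2/r}$ and $B>2^{d^{1/(6r)}}$ for large $d$. Taking $r\ge2/\epsilon$ and $\delta=1/(6r)$ in Theorems~\ref{thm:offline} and~\ref{thm:online} proves the Main Theorem.

\subsection{A Reduction for Every Constraint}
We use the following result of Kakade et al.\ \citep{kkl}. Suppose that we can $\alpha$-approximately maximize non-negative linear functions over $\cI$. Then there is an online algorithm $\mathcal E$, using $\mathrm{poly}(d,T)$ time and calls per round, whose expected $\alpha$-regret is $O(\sqrt{dT})$ on every sequence of non-negative linear rewards of Euclidean norm at most $1$. Algorithm~\ref{alg:online} mixes $\mathcal E$ with random singletons.

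\begin{algorithm}[htb]
\caption{\texttt{Linear-or-Singleton}}\label{alg:online}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Let $S_t$ be the output of $\mathcal E$. With probability $1/2$ play $S_t$, and otherwise play a uniformly random singleton
\State Order $\Omega$ uniformly at random, and let $w_t(e)=f_t(e\,|\,\text{the elements before }e)$
\State Feed the linear reward $w_t$ to $\mathcal E$
\EndFor
\end{algorithmic}
\end{algorithm}

We may assume that every singleton is feasible, since other elements can be deleted. The best singleton then ensures $\alpha\ge1/d$.

\begin{theorem}[Proof in Appendix~\ref{app:reduction}]\label{thm:reduction}
Let $\cI$ be down-closed and contain all singletons, and suppose that an offline $\alpha$-approximation algorithm is given, with $\alpha\ge1/d$. For all monotone submodular $f_t:2^\Omega\to[0,1]$, Algorithm~\ref{alg:online} has expected $\frac12\sqrt{\alpha/d}$-regret $O(\sqrt{dT})$.
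\end{theorem}

\section{Conclusion}
We showed that a polynomial-time $(1-1/e-o(1))$-approximation for all monotone submodular functions can coexist with an online ratio of $d^{-1/5+\epsilon}$. Hence offline-to-online conversions for submodular maximization must use more than the approximation guarantee, such as the structure of the constraint or of the algorithm.

Two questions remain. For a constant offline ratio, our bounds place the worst-case loss between $d^{1/5-\epsilon}$ and $O(d^{1/2})$, and we have not determined the exponent. Also, our constraint is built for the purpose and is given by an oracle. We do not know whether a classical, explicitly described constraint exhibits a polynomial gap.

\begin{thebibliography}{99}\small
\bibitem{bh} M.-F. Balcan and N. Harvey. Learning submodular functions. \emph{STOC}, 2011.
\bibitem{bcet} E. Bampis, D. Christou, B. Escoffier, and N. K. Thang. Online learning for min-max discrete problems. arXiv:1907.05944, 2019.
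\bibitem{blum} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 1994.
\bibitem{dudik} M. Dud\'ik, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, and J. Wortman Vaughan. Oracle-efficient online learning and auction design. \emph{FOCS}, 2017.
\bibitem{gks} D. Golovin, A. Krause, and M. Streeter. Online submodular maximization under a matroid constraint with application to learning assignments. arXiv:1407.1082, 2014.
\bibitem{hhll} E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. \emph{NeurIPS}, 2018.
\bibitem{hk} E. Hazan and T. Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem{kkl} S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. \emph{SIAM J. Comput.}, 2009.
\bibitem{kv} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
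\bibitem{kkt} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
\bibitem{ksg} A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes. \emph{JMLR}, 2008.
\bibitem{lb} H. Lin and J. Bilmes. A class of submodular functions for document summarization. \emph{ACL}, 2011.
\bibitem{nwf} G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 1978.
\bibitem{ngwsb} R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, and A. Badanidiyuru. Online learning via offline greedy algorithms: Applications in market design and optimization. arXiv:2102.11050, 2021.
\bibitem{nie} G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, and C. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. \emph{ICML}, 2023.
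\bibitem{nt} I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
\bibitem{nw} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.}, 1994.
\bibitem{qa} C. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
\bibitem{rw} T. Roughgarden and J. Wang. An optimal algorithm for online unconstrained submodular maximization. arXiv:1806.03349, 2018.
\bibitem{sg} M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. \emph{NeurIPS}, 2008.
\bibitem{sn} A. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. \emph{ALT}, 2020.
\bibitem{wan} Z. Wan, J. Zhang, W. Chen, X. Sun, and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. \emph{ICML}, 2023.
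\bibitem{wz} Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627, 2026.
\bibitem{zchk} M. Zhang, L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization: From full-information to bandit feedback. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Further Related Work}\label{app:related}
Exact offline optimization yields efficient online learning for linear rewards \citep{kv}, and for nonlinear rewards that admit suitable perturbations \citep{dudik,sn}. Approximate optimization suffices for linear rewards \citep{kkl,hhll}. For nonlinear rewards with approximate optimization, the known frameworks need additional structure. Niazadeh et al.\ \citep{ngwsb} require a robust greedy algorithm, and Quinn and Aggarwal \citep{qa} require a linear form of the approximation guarantee. Nie et al.\ \citep{nie} treat stochastic rewards and noise-tolerant algorithms. Bandit regret bounds for particular constraints were improved in \citep{wan,nt,qa}.

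On the negative side, Bampis et al.\ \citep{bcet} give min-max problems that are easy for one objective and hard online. Those objectives are not closed under addition, whereas ours are, so our offline algorithm also solves the problem in hindsight. The idea of an adversary that outruns the learner along a hidden sequence comes from Hazan and Koren \citep{hk}, and a related chain of secrets appears in Blum \citep{blum}. The proof of Lemma~\ref{lem:patterns} adapts the hybrid argument of \citep{nw}, with the value of a submodular function in place of circuit size.

\section{Proof of Lemma~\ref{lem:patterns}}\label{app:patterns}
\begin{proof}
Write $D=2^\ell$ and identify $[D]$ with $\{0,1\}^\ell$. The fraction of words in $[c]^\ell$ that agree with a given word in at least $a$ places is at most
\[
2^\ell c^{-a}\le\rho^{5r+5}\rho^{-6r-6}<1/m.
\]
So we can greedily choose words $u^1,\dots,u^m\in[c]^\ell$, any two of which agree in fewer than $a$ places. This takes polynomial time because $c^\ell=D^{6r+6}$.

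For a \emph{seed} $\sigma\in\{0,1\}^{[\ell]\times[c]}$, let
\[
x_i(\sigma)=\big(\sigma(1,u^i_1),\dots,\sigma(\ell,u^i_\ell)\big),\qquad P_\sigma=\{x_1(\sigma),\dots,x_m(\sigma)\}.
\]
The list $\cP_D$ consists of the $D^c$ sets $P_\sigma$. From now on $\sigma$ is uniform and independent of $R$. For $i\ne j$ we have $\Pr[x_i=x_j]\le\rho/D$. As $m^2\rho<D$, some pattern has size $m$.

Let $\mu=\E[g(P_\sigma)]$ and fix $i\in[m]$. Let $\omega$ denote the bits of $\sigma$ that $x_i$ does not read. Given $\omega$, the string $x_i$ is uniform in $\{0,1\}^\ell$, while each $x_j$ with $j\ne i$ is uniform on a set of at most $2^a=\rho$ strings. Let $Q=Q(\omega)$ be the union of these sets over $j<i$.

Given $\omega$, each element of $Q$ lies in $P_\sigma$ with probability at least $1/\rho$. List the elements of $Q$ as $q_1,q_2,\dots$. Monotonicity and submodularity give
\[
\E[g(P_\sigma)\mid\omega]\ge\sum_t\Pr[q_t\in P_\sigma\mid\omega]\;g(q_t|q_1,\dots,q_{t-1})\ge g(Q)/\rho.
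\]
Hence $\E[g(Q)]\le\rho\mu$.

Given $\omega$, every entry of $R$ has the same distribution as $x_i$. Also, $\{x_1,\dots,x_{i-1}\}\subseteq Q$ always holds. Therefore, by \eqref{eq:cover},
\[
\E[g(R)]\le\E[g(Q)]+k\,\E[g(x_i|Q)]\le\rho\mu+k\,\E[g(x_i|x_1,\dots,x_{i-1})].
\]
The last expectations sum to $\mu$ over $i\in[m]$. Averaging over $i$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
We first record two standard tail bounds. They cover sampling both with and without replacement.

\begin{lemma}\label{lem:tail}
Consider $\nu$ events, any $t$ of which occur together with probability at most $\pi^t$, for every $t$. Let $\xi$ be the number that occur, and let $\mu\ge\nu\pi$. Then:
\begin{enumerate}
\item[(a)] $\Pr[\xi\ge(1+\eta)\mu+x]\le2^{-\eta x}$ for every $x\ge0$.
\item[(b)] $\Pr[\xi\ge x]\le2^{-x}$ for every positive integer $x\ge6\mu$.
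\end{enumerate}
\end{lemma}
\begin{proof}
Expanding $(1+\eta)^\xi$ as a product over the events gives $\E[(1+\eta)^\xi]\le(1+\eta\pi)^\nu\le e^{\eta\mu}$. Part (a) follows from Markov's inequality, since $e^\eta\le(1+\eta)^{1+\eta}$ and $1+\eta\ge2^\eta$. For (b), the probability is at most $\binom\nu x\pi^x\le(e\mu/x)^x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
There are $M2^\rho=2^{5\rho/4}$ ordinary containers, and they are independent.

(R1) Fix $Z$. By Lemma~\ref{lem:tail}(a), a given atom is heavy for $Z$ with probability at most $2^{-\eta h}=2^{-8\rho}$. So the probability that at least $n$ ordinary containers have a heavy atom is at most $(2^{5\rho/4}n^c2^{-8\rho})^n\le4^{-n}$. Take a union bound over the $2^n$ sets $Z$. The root adds at most one container.

(R2) Condition on the keys and the containers. The rows of a table are $2^n$ independent samples from a distribution on $n^k$ points. By Cauchy--Schwarz, the expected total variation distance is at most $\sqrt{n^k/2^n}\le2^{-n/3}$. Apply Markov's inequality and a union bound over the $\rho M$ tables.

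(R3) Fix a non-empty $J$ and expose its $K|J|$ entries one at a time. The quantity $\sum_{C\in J}|C|-|\bigcup J|$ is at most the number of entries that repeat an earlier value. Given the past, an entry does so with probability at most $2mK/n$. Since $2mK^2\le n$, Lemma~\ref{lem:tail}(b) applies with $\mu=|J|$ and $x=2\rho|J|$. The total failure probability is at most $\sum_{t\ge1}2^{5\rho t/4}2^{-2\rho t}=o(1)$.

(R4) The set $X^*$ is a uniform $m$-subset of $N$, independent of the ordinary containers, and $mK/n\le1$. By Lemma~\ref{lem:tail}(b), the failure probability is at most $2^{5\rho/4}2^{-2\rho}=o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:offline}}\label{app:offline}
\begin{proof}
Each binary search takes $O(\rho)$ steps, and each container has at most $n^c$ atoms. So the running time is polynomial. The set $Y$ consists of $L$ atoms and at most $Ls=b-2hL$ other elements, so $Y\in\cI_N$. Clearly $Y'\in\cI_U$.

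Members of $\cI_U$ have at most $2n$ elements. The classical greedy bound \citep{nwf} therefore gives $f(Y')\ge(1-(1-\frac1{2n})^{2n-1})f(X)$ for all $X\in\cI_U$. It remains to compare $Y$ with a set $X\in\cI_N$.

Consider one iteration and condition on the past. Let $\Delta_1$ and $\Delta_2$ be the increases of $f(Y)$ in lines~\ref{ln:single} and~\ref{ln:atom}. Let $u=\max_{e\in N}g(e)$. Each of the $s$ greedy steps gained at least $u$, so $u\le\Delta_1/s$. We will show that, with high probability,
\begin{equation}\label{eq:step}
g(X)\le(1+O(\eta))\,L\,(\Delta_1+\Delta_2).
\end{equation}
This is trivial if $u=0$, so assume that $u>0$. Let $V=\E[g(R)]$ for a uniform $R\in N^k$. Then $V\ge u/n$, and $g$ is at most $ku$ on every tuple in $N^k$.

\begin{lemma}\label{lem:search}
With probability at least $1-e^{-n}$, we have $V\le(1+O(\eta))\rho^2\Delta_2$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:search}]
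For $j\in[M]$, let $V_j$ be the expected value of $g$ on a row drawn from the containers of stage $j$ by the rule for a $0$ bit. By (R2), the mean of $g$ over a table of stage $j$ is within $ku2^{-n/4}\le\eta V/2$ of its target. The target is $V$ if the key bit is $1$, and $V_j$ if it is $0$.

The ratio of $\eta V/2$ to the range $ku$ is at least $1/(2\rho kn)\ge n^{-2}$. By Hoeffding's inequality, each of the $O(\rho^2)$ sample means, including $\hat V$, is within $\eta V$ of its target except with probability $2e^{-2n^2}$. Assume that all of them are.

Every $1$ bit is then decoded correctly, because $(1-\eta)V\ge(1-3\eta)(1+\eta)V$. So if $\kappa'\ne\kappa_j$, then some $0$ bit was decoded as $1$, and
\begin{equation}\label{eq:stage}
V_j\ge(1-3\eta)(1-\eta)V-\eta V\ge(1-5\eta)V.
\end{equation}
The search thus maintains two invariants: $\kappa=\kappa_{\mathit{lo}}$, and either $\mathit{hi}=M+1$ or \eqref{eq:stage} holds for $j=\mathit{hi}$. It ends with $\mathit{hi}=\mathit{lo}+1$, so the requests in line~\ref{ln:open} succeed.

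For a container $C$, let $\phi(C)$ be the mean of $g(C(P))$ over its patterns $P$. If $\mathit{hi}=M+1$, apply Lemma~\ref{lem:patterns} to $S\mapsto g(C(S))$ for the root $C$, with independent entries. This gives $V\le(\rho+\rho^2)\phi(C)\le(1+\eta)\rho^2\Delta_2$.

Otherwise, apply Lemma~\ref{lem:patterns} to each container of stage $\mathit{hi}$, with distinct entries. By \eqref{eq:stage},
\[
\bar\phi:=\E_p[\phi(C_{\mathit{hi},p})]\ge\frac{(1-5\eta)V}{(1+\eta)\rho^2}\ge\frac u{2\rho^2n}.
\]
We have $0\le\phi\le mu$ and $\eta\bar\phi/(mu)\ge n^{-2}$. By Hoeffding's inequality, the containers sampled in line~\ref{ln:open} have average $\phi$ at least $(1-\eta)\bar\phi$, except with probability $e^{-2n^2}$. In that case $\Delta_2\ge(1-\eta)\bar\phi$.
\end{proof}

For a tuple $R$, let $w(e)=g(e|R)$ and $\bar w=\frac1n\sum_{e\in N}w(e)$. The expected gains of successive uniform elements are non-increasing, so $\E[\bar w]\le V/k$ for a uniform $R\in N^k$. By Markov's inequality, the two conditions
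\begin{equation}\label{eq:goodR}
\bar w\le(1+\eta)V/k\qquad\text{and}\qquad g(R)\le4\rho V
\end{equation}
hold together with probability at least $1-\frac1{1+\eta}-\frac\eta4\ge\frac\eta4$. So, except with probability $e^{-n/(4\rho)}$, some tuple drawn in line~\ref{ln:heavy} satisfies \eqref{eq:goodR}. Fix such an $R$, and assume the conclusion of Lemma~\ref{lem:search}.

Let $A$ be any atom. If it comes from a container in $\cL$, then $g(A|R)\le g(A)\le\Delta_2$. Otherwise, by (R1), $A$ is not heavy for any level set $Z_\theta=\{e\in N:w(e)\ge\theta\}$. Since $0\le w\le u$, in this case
\[
g(A|R)\le\sum_{e\in A}w(e)=\int_0^u|A\cap Z_\theta|\,\mathrm d\theta\le(1+\eta)m\bar w+hu\le(1+\eta)^2\frac V{\rho^2}+\eta\Delta_1.
\]
In both cases $g(A|R)\le(1+O(\eta))\Delta_2+\eta\Delta_1$.

The set $X$ is covered by at most $L$ atoms and a set $G$ of at most $b$ elements. We have $g(G|R)\le bu\le(1+2\eta)L\Delta_1$. We also have $g(R)\le4\rho V=O(\rho^3)\Delta_2=O(\eta)L\Delta_2$. Substituting these bounds into \eqref{eq:cover} proves \eqref{eq:step}.

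Fix an optimal $X\in\cI_N$. By a union bound, \eqref{eq:step} holds in all $L$ iterations with probability at least $1-e^{-\sqrt n}$. Let $\gamma_i=f(X)-f(Y)$ after iteration $i$. By monotonicity, $\gamma_i\le g(X)$ for the function $g$ of that iteration. Thus $\gamma_i\le\Lambda(\gamma_{i-1}-\gamma_i)$ with $\Lambda=(1+O(\eta))L$, and
\[
\gamma_L\le\Big(\frac\Lambda{1+\Lambda}\Big)^Lf(X)=\Big(\frac1e+O(\eta)\Big)f(X).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:matroid}}\label{app:matroid}
\begin{proof}
It suffices to consider subsets of $N$. For $|J|\le2m$, (R3) gives
\begin{equation}\label{eq:H}
H(S,J)\ge\Big|S\setminus\bigcup J\Big|+2\rho|J|.
\end{equation}
Since $H(S,\varnothing)=|S|$, we get $0\le F_\tau(S)\le|S|$. Clearly $F_\tau$ is monotone and integer-valued, so it is a matroid rank function if it is submodular.

Take sets $S$ and $S'$. If $F_\tau(S)=m$, the submodular inequality follows from $F_\tau(S\cup S')\le m$ and $F_\tau(S\cap S')\le F_\tau(S')$. The case $F_\tau(S')=m$ is symmetric. Otherwise let $J$ and $J'$ be minimizers for $S$ and $S'$. By \eqref{eq:H}, each has fewer than $m$ members, so $J\cup J'$ is allowed in the definition of $F_\tau$. As a function of the pair $(S,J)$, $H$ is a coverage function minus a modular function. Hence
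\[
H(S,J)+H(S',J')\ge H(S\cup S',J\cup J')+H(S\cap S',J\cap J')\ge F_\tau(S\cup S')+F_\tau(S\cap S').
\]

Finally, $F_\tau(C)\le H(C,\{C\})=4\rho$. By \eqref{eq:H} and (R4), $H(X^*,J)\ge m-2\rho|J|+2\rho|J|=m$ for every allowed $J$.
\end{proof}

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}
\begin{proof}
The claim about $X^*$ follows from Lemma~\ref{lem:matroid}. For the reward bound, we first draw the instance without conditioning. The functions $f_t$ are defined by their formula whether or not the instance is regular. We may fix the player's random bits, and we extend her strategy arbitrarily to all histories.

Call each membership query and each play an \emph{action}. By adding dummy queries, assume that every round has exactly $B$ actions, the last of which is the play. There are at most $M$ actions, and the play of round $t$ is action $tB$. An action \emph{names} a set $Z\subseteq N$ if it is the set $Z$, or if it encodes a bit of $\Heavy(Z)$. It \emph{guesses} $\kappa$ if it encodes a bit of an $\Open$ request with key argument $\kappa$.

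In the \emph{censored game}, action $\tau$ is answered as if the containers of stages after $\tau$ did not exist. Precisely:
\begin{itemize}
\item Membership in $\cI_N$ and $\Heavy$ requests use only the containers of stages $1,\dots,\tau$.
\item $\Open(j,\kappa,p)$ fails if $j>\tau$, and is answered correctly otherwise.
\item $\Row$ requests are answered correctly for all stages.
\end{itemize}
The answers to all other actions do not depend on the instance. As in the true game, $f_t$ is revealed after action $tB$.

Say that stage $j$ is \emph{hit} if, in the censored game, some action $\tau\le j$ guesses $\kappa_j$ or names a set for which an atom of stage $j$ is heavy. For the root only the second condition applies.

\begin{lemma}\label{lem:agree}
If no stage is hit, every action receives the same answer in the true game and in the censored game.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:agree}]
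By induction, action $\tau$ is the same in both games. A request $\Open(j,\kappa,p)$ with $j>\tau$ succeeds in the true game only if $\kappa=\kappa_{j-1}$, which would hit stage $j-1$. A $\Heavy$ request has different answers only if it hits a stage after $\tau$.

Now let the action be a set $S\subseteq N$. If $S$ is feasible in the censored game, then $S\in\cI_N$. Conversely, suppose that atoms $A_1,\dots,A_q$ witness $S\in\cI_N$. Then $|S|\le b+Lm$, so $(1+\eta)m|S|/n\le h$. An atom of a stage after $\tau$ is not heavy for $S$, so it contains at most $2h$ elements of $S$. Dropping such an atom from the witness does not increase $|S\setminus\bigcup_iA_i|+2hq$. Thus $S$ has a witness that uses only stages $1,\dots,\tau$.
\end{proof}

\begin{lemma}\label{lem:hit}
Each stage is hit with probability at most $3\cdot2^{-\rho/2}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:hit}]
The censored game is independent of the root. By Lemma~\ref{lem:tail}(a), the root is hit with probability at most $Mn^c2^{-8\rho}$.

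Now fix $j\in[M]$ and condition on all other stages. Actions $1,\dots,j$ are determined by the answers to actions $1,\dots,j-1$ and by the functions $f_t$ with $tB\le j-1$. These depend on stage $j$ only through at most $M$ rows of its tables. We reveal a whole row whenever one of its bits is requested, and we generate each row when it is first read.

Modify the experiment so that each new row of a table with key bit $0$ chooses its container uniformly among those not used by earlier rows. The two experiments can be coupled to agree except with probability $M^22^{-\rho}=2^{-\rho/2}$.

In the modified experiment, each new row either is drawn uniformly or reads $k$ distinct entries of an unused container. In both cases it is uniform in $N^k$, given the key, the earlier rows, and the container indices and positions chosen so far. Condition on all the rows read, which fixes actions $1,\dots,j$. The key is still uniform, so it is guessed with probability at most $M2^{-\rho}$.

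Condition further on the key and the container indices. Each container then has prescribed values at either no positions or $k$ uniformly random positions. Its other entries are independent and uniform. Fix a named set $Z$, a container $C$ and a pattern $P$. Then $|C(P)\cap Z|\le\xi_1+\xi_2$, where $\xi_1$ counts the prescribed positions in $P$, and $\xi_2$ counts the other positions of $P$ that are mapped into $Z$.

Since $mk/K=1$, Lemma~\ref{lem:tail}(b) gives $\Pr[\xi_1\ge h/2]\le2^{-h/2}$. Lemma~\ref{lem:tail}(a) gives
\[
\Pr\Big[\xi_2\ge(1+\eta)\frac{m|Z|}n+\frac h2\Big]\le2^{-4\rho}.
\]
So $C(P)$ is heavy for $Z$ with probability at most $2\cdot2^{-4\rho}$. There are at most $M$ named sets and $2^\rho n^c$ atoms. In total, stage $j$ is hit with probability at most
\[
2^{-\rho/2}+M2^{-\rho}+2M2^\rho n^c2^{-4\rho}\le3\cdot2^{-\rho/2}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:hit}, some stage is hit with probability at most $3(M+1)2^{-\rho/2}\le6\cdot2^{-\rho/4}$.

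Suppose that the instance is regular and that no stage is hit. A play in $\cI_U$ earns nothing. By Lemma~\ref{lem:agree}, a play $Y_t\in\cI_N$ is covered by at most $b$ elements and at most $L$ atoms of stages $1,\dots,tB$. Each atom lies in its container, so Lemma~\ref{lem:matroid} gives
\[
f_t(Y_t)\le\frac{b+4\rho L}m\le9\rho^{7-r}.
\]
On a regular instance all rewards lie in $[0,1]$, and the instance is regular with probability at least $1/2$. The expected reward per round, conditioned on regularity, is therefore at most
\[
2\big(9\rho^{7-r}+6\cdot2^{-\rho/4}\big)\le20\rho^{7-r}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}
\begin{proof}
The vector $w_t$ is non-negative and has sum $f_t(\Omega)\le1$. Write $w_t(S)=\sum_{e\in S}w_t(e)$. By submodularity, $w_t(S)\le f_t(S)$ for every $S$. The sequence $(w_t)$ is independent of the random bits of $\mathcal E$. So for every $X\in\cI$,
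\begin{equation}\label{eq:kkl}
\alpha\sum_t\E[w_t(X)]\le\sum_t\E[f_t(S_t)]+O(\sqrt{dT}).
\end{equation}

Let $R_z$ contain each element independently with probability $z$, and let $p=1/\sqrt{\alpha d}\le1$. Generating the random order from independent uniform arrival times gives
\[
\E[w_t(e)]=\int_0^1\E[f_t(e|R_z\setminus\{e\})]\,\mathrm dz\ge p\,\E[f_t(e|R_p)].
\]
Let $\bar f_t=\frac1d\sum_ef_t(e)$. Subadditivity gives $\E[f_t(R_p)]\le pd\bar f_t$. By \eqref{eq:cover},
\[
f_t(X)\le pd\,\bar f_t+\frac1p\,\E[w_t(X)].
\]
Multiplying by $\sqrt{\alpha/d}$ yields $\sqrt{\alpha/d}\,f_t(X)\le\bar f_t+\alpha\E[w_t(X)]$. Sum over $t$ and apply \eqref{eq:kkl}. Since $\E[f_t(Y_t)]=\frac12(\bar f_t+\E[f_t(S_t)])$, we obtain
\[
\frac12\sqrt{\frac\alpha d}\sum_tf_t(X)\le\sum_t\E[f_t(Y_t)]+O(\sqrt{dT}).\qedhere
\]
\end{proof}

\end{document}
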